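\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{The Optimal List Size for Disjoint Sparse Approximations\\ at Constant Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abo Khamis, Gilbert, Ngo and Rudra used coherence to bound the number of disjoint $k$-sparse approximations of a vector. We determine how small the worst-case number can be over all real $m\times N$ dictionaries, when $k\le m$, $N/m\to\infty$, $\ln N=m^{o(1)}$, and the rate $k\ln(N/k)/m$ tends to a positive constant. For each fixed error $\eps$ and list size $L$ we give an explicit threshold rate. Above it, every dictionary has a unit vector with $L$ disjoint approximations. Below it, a random dictionary has none with high probability. In this regime the capacity is $\ln(1/\eps)$, and the optimal list size at a small gap $g$ below capacity is asymptotic to $\ln(1/g)/(2g)$. We also obtain the optimal generalized coherence and a sharp approximate uncertainty principle.
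\end{abstract}

\section{Introduction}

In \emph{sparse approximation} we are given a dictionary $A\in\R^{m\times N}$ and a unit vector $b\in\R^m$, and we look for $x$ with
\begin{equation}\label{eq:problem}
\|Ax-b\|_2\le\eps\quad\text{and}\quad\|x\|_0\le k .
\end{equation}
Abo Khamis, Gilbert, Ngo and Rudra~\cite{AGNR} introduced its list version, \textsc{List-Approx}, by analogy with list decoding. Their measure of list size, $L(A,k,\eps,R)$, is the largest number of solutions that one vector $b$ can have if no column of $A$ is used in more than $R$ of them. A bound on $L(A,k,\eps,1)$ is an uncertainty principle: no vector is nearly sparse in many disjoint parts of the dictionary.

We recall three lines of earlier work. The first is the Johnson-type bound of~\cite{AGNR}. It uses the generalized coherence $\mu_k(A)$, the largest cosine between the spans of two disjoint sets of at most $k$ columns.

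\begin{thm}[{\cite[Theorem 3.7]{AGNR}}]\label{thm:old}
If $\eps^2<1-\mu_k(A)$, then $L(A,k,\eps,1)\le\bigl(1-\frac{\eps^2}{1-\mu_k(A)}\bigr)^{-1}$.
\end{thm}

The bounds of~\cite{AGNR} in terms of the ordinary coherence $\mu$ need $\mu=O(1/k)$. For $N\ge2m$, the Welch bound~\cite{Welch} then forces $k=O(\sqrt m)$. Their lower bounds for \textsc{List-Approx} exhibit particular bad dictionaries. This leaves open how well the \emph{best} dictionary can do.

The second line is multiple packing on the sphere, which corresponds to $k=1$. Consider codes of $e^{\rho m}$ unit vectors with fewer than $L$ points in every ball of radius $\eps<\sqrt{1-1/L}$. Following Blachman and Few~\cite{BF} and Blinovsky~\cite{Bl}, Zhang and Vatedka~\cite{ZV} show that the best rate satisfies
\begin{equation}\label{eq:ZV}
\frac12\ln\frac{L-1}{L\eps^2}-\frac{\ln\bigl(L(1-\eps^2)\bigr)}{2(L-1)}
\;\le\;\rho\;\le\;\frac12\ln\frac{L-1}{L\eps^2}.
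\end{equation}
The two sides differ for every $L$. At rate $\ln(1/\eps)-g$ they place the list size between $\Omega(1/g)$ and $O(\ln(1/g)/g)$.

The third line concerns restricted isometries. There are lower bounds valid for all matrices~\cite{FR,SB}, and sharp asymptotics for Gaussian matrices with small $k$~\cite{CJL,DJPY}. These results concern the length of one sparse combination. The list size depends on the angles among $L$ of them.

\paragraph{Our Contributions.}
We prove a lower bound on the list size of every dictionary, and it matches the random coding bound for each fixed $L$. Thus the gap in~\eqref{eq:ZV} has no counterpart for sparse approximation with large $k$. The upper bound is a routine first moment calculation; the lower bound is the main contribution.

\paragraph{Our Results.}
Let $m\to\infty$ with $k\le m$, $N/m\to\infty$, $\ln N=m^{o(1)}$ and $k\ln(N/k)/m\to\rho\in(0,\infty)$. An example is $N=m^2$ with $k\sim\rho m/\ln m$. Fix $\eps\in(0,1)$ and put
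\begin{equation}\label{eq:F}
F_L(\eps)=-\frac1{2L}\ln\left[L(1-\eps^2)\Bigl(\frac{L\eps^2}{L-1}\Bigr)^{L-1}\right]
\quad\text{if }\eps^2<1-\frac1L,
\end{equation}
and $F_L(\eps)=0$ otherwise. In this regime we show the following.
\begin{itemize}
\item For each fixed $L$, lists of $L$ disjoint solutions are unavoidable if $\rho>F_L(\eps)$ and avoidable if $\rho<F_L(\eps)$.
\item Bounded lists are possible exactly when $\rho<\ln(1/\eps)$, and this remains true if each column may occur in $o(L)$ solutions. At gap $g$ below this capacity, the optimal number of disjoint solutions is asymptotic to $\ln(1/g)/(2g)$ as $g\to0$.
\item The least possible value of $\mu_k(A)$ tends to $\sqrt{1-e^{-4\rho}}$. Consequently Theorem~\ref{thm:old} cannot reach capacity for any dictionary.
\item Among dictionaries whose $k$-column submatrices have bounded norm, we determine all patterns of angles that disjoint sparse combinations must approximately realize.
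\end{itemize}

\paragraph{Our Techniques.}
An arbitrary dictionary has no randomness, so we supply our own. We sample its columns in blocks. After each draw we slightly reweight the distributions of all later blocks, which pushes their means toward a prescribed combination of the earlier sums. A third moment estimate shows that the second moment matrices barely change, even when the distributions concentrate on a tiny fraction of the columns. As a result, moving a mean costs no more entropy than it would for Gaussian columns. With enough blocks, the total cost telescopes to a log-determinant, which is the first moment exponent.

Several ingredients come from elsewhere. The reweighting is a discrete form of Eldan's stochastic localization~\cite{Eldan}. We prepare the dictionary by outlier removal in the style of Dunagan and Vempala~\cite{DV}. Cutting each vector into interleaved pieces follows the rate splitting of Rimoldi and Urbanke~\cite{RU}. Incremental selection from Gaussian matrices appears in~\cite{GL,VST}.

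\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:list} states the results on \textsc{List-Approx}, and Section~\ref{sec:angles} states the theorem on angles from which they follow. Sections~\ref{sec:ex} and~\ref{sec:open} give examples and open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

A \emph{dictionary} is a real $m\times N$ matrix of rank $m$ whose columns, the \emph{atoms}, are unit vectors. A \emph{random dictionary} has independent atoms, uniform on the sphere. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries, and vectors are \emph{disjoint} if their supports are pairwise disjoint. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A \emph{correlation matrix} is a Gram matrix of unit vectors.

\begin{defn}[List size \cite{AGNR}]
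$L(A,k,\eps,R)$ is the maximum, over unit vectors $b$, of the size of a family of solutions of~\eqref{eq:problem} with distinct supports in which every atom is used at most $R$ times.
\end{defn}

\begin{defn}[Restricted norm]
$\Lambda_k(A)=\max_{|S|\le k}\|A_S\|^2$, where $A_S$ consists of the atoms indexed by $S$.
\end{defn}

\begin{defn}[Rate]\label{def:rate}
Parameters $N=N(m)$ and $k=k(m)\le m$ have \emph{rate} $\rho\in(0,\infty)$ if, with $h=\ln(N/k)$,
\[
N/m\to\infty,\qquad \ln N=m^{o(1)},\qquad kh/m\to\rho\qquad(m\to\infty).
\]
\end{defn}

These conditions imply $h\to\infty$, $m=\Theta(kh)$ and $h=k^{o(1)}$. When several sparsities occur, we say that $k_i\le k$ has rate $\rho_i>0$ if $k_ih/m\to\rho_i$. The rates, the error $\eps$ and the integer $L$ are fixed as $m\to\infty$. ``With high probability'' means with probability $1-o(1)$.

\section{\textsc{List-Approx}}\label{sec:list}

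\subsection{The optimal value of $L(A,k,\eps,1)$}

Our main result is the following.

\begin{thm}[Threshold for each list size]\label{thm:main}
Let the parameters have rate $\rho$, and fix $\eps\in(0,1)$ and $L\ge2$.
\begin{enumerate}
\item[(i)] If $\rho>F_L(\eps)$, then for all large $m$ every dictionary has $L(A,k,\eps,1)\ge L$.
\item[(ii)] If $\rho<F_L(\eps)$, then with high probability a random dictionary has $L(A,k,\eps,1)\le L-1$.
\end{enumerate}
\end{thm}

\begin{cor}[Capacity and optimal list size]\label{cor:cap}
Let the parameters have rate $\rho$, fix $\eps\in(0,1)$, and put $L^*=\min_A L(A,k,\eps,1)$.
\begin{enumerate}
\item[(i)] If $\rho\ge\ln(1/\eps)$, then $L^*\to\infty$.
\item[(ii)] If $\rho<\ln(1/\eps)$ and $\rho$ is none of the numbers $F_L(\eps)$, then $L^*=\max\{L\ge1:F_L(\eps)<\rho\}$ for all large $m$.
\item[(iii)] If $\rho=\ln(1/\eps)-g$, then $\liminf_m L^*$ and $\limsup_m L^*$ are both asymptotic to $\frac{\ln(1/g)}{2g}$ as $g\downarrow0$.
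\end{enumerate}
\end{cor}

\subsection{Overlapping solutions}

Limited overlap does not lower the capacity.

\begin{prop}[Bound for all overlaps]\label{prop:overlap}
Let the parameters have rate $\rho<\ln(1/\eps)$. There is $K=K(\rho,\eps)$ such that, with high probability, a random dictionary has $L(A,k,\eps,R)\le KR$ for all $R\ge1$ simultaneously.
\end{prop}

In particular, lists of size $L$ in which each atom occurs $o(L)$ times are bounded.

\subsection{Relationship to known results}

Lists of size two give a sharp analogue of the Welch bound.

\begin{cor}[Optimal generalized coherence]\label{cor:mu}
If the parameters have rate $\rho$, then $\min_A\mu_k(A)\to\sqrt{1-e^{-4\rho}}$.
\end{cor}

So even for the best dictionary, Theorem~\ref{thm:old} stops at $\eps^2=1-\sqrt{1-e^{-4\rho}}$, which is about $e^{-4\rho}/2$ for large $\rho$. Bounded lists in fact persist for all $\eps^2<e^{-2\rho}$.

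Elad and Bruckstein~\cite{EB} proved that exact representations of a nonzero vector in two orthonormal bases satisfy $k_1+k_2\ge2/\mu$. The best possible approximate principle is additive as well.

\begin{cor}[Optimal uncertainty principle]\label{cor:up}
Let the parameters have rate $\rho$, and let $k_1,k_2\le k$ have rates $\rho_1,\rho_2$. Fix $\theta_1,\theta_2>0$ with $\theta_1+\theta_2<\pi/2$. Call a unit vector $b$ ambiguous if there are disjoint $x_1,x_2$ with $\|x_i\|_0\le k_i$ and $\|Ax_i-b\|\le\sin\theta_i$. If
\[
\rho_1+\rho_2>\ln\frac1{\sin(\theta_1+\theta_2)},
\]
then for all large $m$ every dictionary has an ambiguous vector. If the reverse strict inequality holds, then with high probability a random dictionary has none.
\end{cor}

\section{Angles Between Sparse Combinations}\label{sec:angles}

We first dispose of dictionaries with a large restricted norm. The argument is a random partition, as in the dimension-free Tverberg theorem~\cite{ABMT}.

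\begin{lmm}\label{lem:crowd}
Let $\eps\in(0,1)$ and $k\ge1$. If $\Lambda_k(A)>L^2/\eps^2$, then $L(A,k,\eps,1)\ge L$.
\end{lmm}

Every other dictionary approximately contains all the patterns that a random one does.

\begin{thm}[Unavoidable correlation matrices]\label{thm:gram}
Let the parameters have rate $\rho$, and let $k_1,\dots,k_L\le k$ have rates $\rho_1,\dots,\rho_L$. Fix $\eta>0$ and $\Lambda_0<\infty$.
\begin{enumerate}
\item[(i)] Let $C$ be a fixed positive definite $L\times L$ correlation matrix whose principal submatrices satisfy
\begin{equation}\label{eq:region}
-\tfrac12\ln\det C_U\le\sum_{i\in U}\rho_i\qquad\text{for all nonempty }U\subseteq[L].
\end{equation}
For all large $m$, every dictionary with $\Lambda_k(A)\le\Lambda_0$ admits disjoint $x_1,\dots,x_L$ with $\|x_i\|_0\le k_i$ and $|\ip{Ax_i,Ax_j}-C_{ij}|\le\eta$ for all $i,j$.
\item[(ii)] With high probability a random dictionary has the following property. For all nonzero disjoint $x_1,\dots,x_L$ with $\|x_i\|_0\le k_i$, the vectors $Ax_i$ are nonzero, and the Gram matrix of the $Ax_i/\|Ax_i\|$ satisfies~\eqref{eq:region} with $\eta$ added to the right side.
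\end{enumerate}
\end{thm}

The inequalities~\eqref{eq:region} are those of the multivariate covering lemma for independent random codebooks~\cite{EK}, specialized to Gaussians. Part (i) says that they suffice without any randomness in the dictionary.

We prove part (i) in two steps. The first builds vectors one after another, at a cost that is nearly optimal when they are nearly orthogonal.

\begin{prop}[Sequential construction]\label{prop:seq}
Let the parameters have rate $\rho$. Fix $\eta>0$, $\Lambda_0<\infty$ and linearly independent unit vectors $z_1,\dots,z_J$. Let $d_j$ be the distance from $z_j$ to the span of $z_1,\dots,z_{j-1}$, and fix numbers $\nu_j$ with
\[
(d_j^{-2}-1)/2<\nu_j<\rho .
\]
For all large $m$, every dictionary with $\Lambda_k(A)\le\Lambda_0$ admits disjoint $x_1,\dots,x_J$ with $\|x_j\|_0\le\lceil\nu_jm/h\rceil$ and $|\ip{Ax_j,Ax_l}-\ip{z_j,z_l}|\le\eta$ for all $j,l$.
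\end{prop}

The second step cuts an arbitrary pattern into nearly orthogonal pieces.

\begin{lmm}[Splitting]\label{lem:split}
Let $C$ be a positive definite correlation matrix satisfying~\eqref{eq:region}, with all $\rho_i>0$. For every large $T$ there are linearly independent unit vectors $z_{i,t}$, $i\in[L]$, $t\in[T]$, such that the sums $T^{-1/2}\sum_tz_{i,t}$ have Gram matrix $C$. They can be ordered so that the distance $d_{i,t}$ from $z_{i,t}$ to the span of its predecessors satisfies
\[
\sum_{t=1}^T(d_{i,t}^{-2}-1)/2\le\rho_i+O(1/T)\qquad\text{for each }i.
\]
The implied constant depends only on $C$ and the $\rho_i$.
\end{lmm}

\section{Examples}\label{sec:ex}

\paragraph{A numerical instance.}
For $\eps=1/2$ the thresholds are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$L$&2&3&4&5&10&100&$\infty$\\\hline
$F_L(1/2)$&0.072&0.192&0.275&0.333&0.476&0.660&0.693
\end{tabular}
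\end{center}
At rate $1/4$ and for large $m$, the optimal list size is exactly $3$. Theorem~\ref{thm:old} applies to no dictionary here, because $\mu_k(A)>0.79$ by Corollary~\ref{cor:mu}.

\paragraph{Some bound on $N$ is necessary.}
Let $k=1$ and $N=\lfloor e^{\rho m}\rfloor$. The unit vectors with inner product at least $\mu$ with a given one have measure $(1-\mu^2)^{m/2}e^{o(m)}$. Greedy packing therefore gives coherence at most $\sqrt{1-e^{-2\rho}}+o(1)$. This is below the value in Corollary~\ref{cor:mu}.

\paragraph{Theorem~\ref{thm:gram}(i) needs its hypothesis on $\Lambda_k$.}
Take the standard basis together with $N-m$ further copies of $e_1$. Disjoint combinations have pairwise inner products of the form $\alpha_i\alpha_j$, so no three have pairwise negative inner products. Yet small negative correlations satisfy~\eqref{eq:region}. By Lemma~\ref{lem:crowd}, the results of Section~\ref{sec:list} need no such hypothesis.

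\section{Open Questions}\label{sec:open}

We have not determined the optimal value of $L(A,k,\eps,R)$ for $R>1$, nor the thresholds when $N/m$ stays bounded. It would also be valuable to find explicit dictionaries with bounded lists at all rates below $\ln(1/\eps)$.

\begin{thebibliography}{99}\small
\bibitem{AGNR} M. Abo Khamis, A. C. Gilbert, H. Q. Ngo and A. Rudra. Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190, 2014.
\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa and T. Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput. Geom.}, 2020.
\bibitem{BF} N. M. Blachman and L. Few. Multiple packing of spherical caps. \emph{Mathematika}, 1963.
\bibitem{Bl} V. Blinovsky. Multiple packing of the Euclidean sphere. \emph{IEEE Trans. Inform. Theory}, 1999.
\bibitem{CJL} T. T. Cai, T. Jiang and X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. arXiv:1905.08757, 2019.
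\bibitem{DJPY} Z. Dong, T. Jiang, T. Pham and J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154, 2026.
\bibitem{DV} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 2004.
\bibitem{EB} M. Elad and A. M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{EK} A. El Gamal and Y.-H. Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GL} D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 2018.
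\bibitem{RU} B. Rimoldi and R. Urbanke. A rate-splitting approach to the Gaussian multiple-access channel. \emph{IEEE Trans. Inform. Theory}, 1996.
\bibitem{SB} S. Sarvotham and R. G. Baraniuk. Deterministic bounds for restricted isometry of compressed sensing matrices. arXiv:1103.3316, 2011.
\bibitem{VST} R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{Welch} L. R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory}, 1974.
\bibitem{ZV} Y. Zhang and S. Vatedka. Multiple packing: lower and upper bounds. arXiv:2211.04406, 2022.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:list}}

Here we use the results of Section~\ref{sec:angles}, which are proved independently in Appendix~\ref{app:angles}.

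\subsection{Proof of Theorem~\ref{thm:main}}

(i) By Lemma~\ref{lem:crowd} we may assume $\Lambda_k(A)\le L^2/\eps^2$. The function $F_L$ is continuous, so there is $\eps_0>0$ with $\eps_0<\min\{\eps,\sqrt{1-1/L}\}$ and $F_L(\eps_0)<\rho$. Let $C$ have unit diagonal and all other entries equal to $1-L\eps_0^2/(L-1)$. Its eigenvalues are $L(1-\eps_0^2)$, once, and $L\eps_0^2/(L-1)$. Hence $-\frac12\ln\det C=LF_L(\eps_0)$.

Take unit vectors with Gram matrix $C$, and let $d_j$ be the distance from one of them to the span of $j-1$ others. By symmetry this is well defined, and it is nonincreasing in $j$. Therefore
\[
-\tfrac12\ln\det C_U=\sum_{j\le|U|}\ln(1/d_j)\le|U|\,F_L(\eps_0),
\]
and~\eqref{eq:region} holds with all $\rho_i=\rho$.

Apply Theorem~\ref{thm:gram}(i) with all $k_i=k$, and let $b$ be the unit vector along $\sum_iAx_i$. If the Gram matrix were exactly $C$, the squared cosine between $b$ and each $Ax_i$ would be $1-\eps_0^2$. For small $\eta$ it exceeds $1-\eps^2$. Suitable multiples of the $x_i$ are then $L$ disjoint solutions.

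(ii) Here $F_L(\eps)>0$, so $L(1-\eps^2)>1$. Suppose that $b$ has disjoint solutions $x_1,\dots,x_L$. Let $C$ be the Gram matrix of the vectors $y_i=Ax_i/\|Ax_i\|$. Its largest eigenvalue is
\[
\lambda\ge\sum_i\ip{y_i,b}^2\ge L(1-\eps^2).
\]
Since $\tr C=L$, the AM--GM inequality gives $\det C\le\lambda\bigl(\frac{L-\lambda}{L-1}\bigr)^{L-1}$. The right side decreases on $[1,L]$, so $-\frac12\ln\det C\ge LF_L(\eps)$. This contradicts Theorem~\ref{thm:gram}(ii) with $\eta<L(F_L(\eps)-\rho)$. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}

Expanding~\eqref{eq:F} for large $L$ gives
\[
F_L(\eps)=\ln\frac1\eps-\frac{\ln L+O_\eps(1)}{2L}.
\]
So $F_L(\eps)$ tends to $\ln(1/\eps)$ and is eventually below it. Parts (i) and (ii) now follow from Theorem~\ref{thm:main} and the trivial bound $L^*\ge1$.

For (iii), fix $\alpha>0$ and take $L=\lceil\alpha\ln(1/g)/(2g)\rceil$. Then $\ln(1/\eps)-F_L(\eps)\sim g/\alpha$ as $g\downarrow0$. For small $g$, Theorem~\ref{thm:main}(i) applies if $\alpha<1$, and Theorem~\ref{thm:main}(ii) applies if $\alpha>1$. \qed

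\subsection{Proof of Proposition~\ref{prop:overlap}}

Choose $\eps'\in(\eps,1)$ and $\ell$ with $\rho<F_\ell(\eps')$. Obtain $A$ by normalizing the columns of a Gaussian matrix $G$. With high probability $L(A,k,\eps',1)<\ell$ and the bounds~\eqref{eq:twosided} below hold.

Consider $L$ solutions for one unit vector $b$, using each atom at most $R$ times. Write the approximants as $Gx_1,\dots,Gx_L$, so that $\|x_i\|\le2/c_1$. Draw $\ell$ of the $x_i$ independently and uniformly. From each, delete the coordinates that occur in another draw. A given coordinate of a draw is deleted with probability at most $\ell R/L$. The expected total squared norm deleted is thus at most $4\ell^2R/(c_1^2L)$.

For some outcome, we obtain $\ell$ disjoint vectors with errors at most $\eps+2\ell(c_2/c_1)\sqrt{R/L}$. If this were at most $\eps'$, they would be nonzero and would contradict $L(A,k,\eps',1)<\ell$. Hence $L\le KR$ with $K=\bigl(2\ell c_2/(c_1(\eps'-\eps))\bigr)^2$. \qed

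\subsection{Proofs of Corollaries~\ref{cor:mu} and~\ref{cor:up}}

Let $\theta_1+\theta_2<\pi/2$. Given two lines through the origin, there is a unit vector within distance $\sin\theta_1$ of the first and $\sin\theta_2$ of the second exactly when their angle is at most $\theta_1+\theta_2$.

For $\eps^2<1/2$, it follows that $L(A,k,\eps,1)\ge2$ exactly when $\mu_k(A)\ge1-2\eps^2$. Also $F_2(\eps)=-\frac14\ln\bigl(1-(1-2\eps^2)^2\bigr)$. Corollary~\ref{cor:mu} is therefore Theorem~\ref{thm:main} for $L=2$.

For two unit vectors at angle $\varphi$, condition~\eqref{eq:region} reads $\ln(1/\sin\varphi)\le\rho_1+\rho_2$. So Theorem~\ref{thm:gram}(ii) gives the second claim of Corollary~\ref{cor:up}. For the first, put $k'=\min_ik_i$ and $\eps=\min_i\sin\theta_i$. If $\Lambda_{k'}(A)>4/\eps^2$, use Lemma~\ref{lem:crowd}. Otherwise $\Lambda_k(A)\le\lceil k/k'\rceil\Lambda_{k'}(A)=O(1)$, and we apply Theorem~\ref{thm:gram}(i) with $\varphi$ slightly below $\theta_1+\theta_2$. \qed

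\section{Missing Proofs from Section~\ref{sec:angles}}\label{app:angles}

\subsection{Proof of Lemma~\ref{lem:crowd}}

Let $x$ be a $k$-sparse unit vector with $\|Ax\|>L/\eps$. Assign its coordinates independently and uniformly to $L$ parts, giving disjoint $x_1,\dots,x_L$. The atoms have unit norm, so $\E\|LAx_i-Ax\|^2=L-1$ for each $i$. Some partition therefore has $\|LAx_i-Ax\|\le L$ for all $i$. The vectors $Lx_i/\|Ax\|$ solve~\eqref{eq:problem} for $b=Ax/\|Ax\|$. They are nonzero because $\eps<1$. \qed

\subsection{Preparing the dictionary}

This subsection and the next two prove Proposition~\ref{prop:seq}. It suffices to treat an arbitrary sequence of dictionaries with $m\to\infty$ and $\Lambda_k(A)\le\Lambda_0$. Fix constants $\delta\in(0,1/7]$ and $\kappa\in(0,1)$, to be chosen later.

\begin{lmm}\label{lem:core}
There is $\gamma=\gamma(\delta,\kappa)>0$ such that, for large $m$, some set $S$ of at least $\gamma N$ atoms has the following property. With $\Sigma=|S|^{-1}\sum_{a\in S}aa^\top$ and $M=(\kappa I+m\Sigma)^{-1}$, every $a\in S$ satisfies $a^\top Ma\le1+\delta$.
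\end{lmm}

\begin{proof}
Start with all atoms and delete violating atoms one at a time, recomputing $M$ each time. When $s$ atoms remain, put $B_s=\sum_aaa^\top+(\kappa s/m)I$. A violating atom has $a^\top B_s^{-1}a>(1+\delta)m/s$, so
\[
\det B_{s-1}\le\det(B_s-aa^\top)\le e^{-(1+\delta)m/s}\det B_s .
\]
We have $\det B_s\ge(\kappa s/m)^m$ and, by AM--GM, $\det B_N\le((1+\kappa)N/m)^m$. Also $\sum_{j=s+1}^N1/j\ge\ln(N/s)-1$. So every size $s\ge1$ that is reached satisfies
\[
\delta\ln(N/s)\le\ln(1+1/\kappa)+1+\delta .
\]
For large $N$ the process therefore stops with a constant fraction of the atoms left.
\end{proof}

Fix these $S,\Sigma,M$ and put $D=m\Sigma M$. Then $\|M\|\le1/\kappa$, $0\preceq D\preceq I$, and
\begin{equation}\label{eq:lev}
a^\top M\Sigma Ma\le\frac{1+\delta}m\quad(a\in S),\qquad
\tr\bigl((I-D)^2\Sigma\bigr)\le\frac\kappa4 .
\end{equation}
The first bound uses $mM\Sigma M\preceq M$. For the second, an eigenvalue $\lambda$ of $\Sigma$ contributes $\lambda\kappa^2/(\kappa+m\lambda)^2\le\kappa/(4m)$.

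Let $\Omega=S\times\{\pm1\}$, and regard its elements as signed atoms. For $u:\Omega\to\R$ write
\[
\bar u=\sum_au(a)\,a,\qquad\Sigma_u=\sum_au(a)\,aa^\top .
\]
Put $\Lambda=2\Lambda_0$. For any $v$, the sum of $\ip{a,v}^2$ over any $k$ elements of $\Omega$ is at most $\Lambda\|v\|^2$. Thus
\begin{equation}\label{eq:count}
\#\{a:|\ip{a,v}|>t\}\le\Lambda\|v\|^2/t^2\quad\text{whenever the right side is less than }k.
\end{equation}
For a unit vector $v$, all but the $k$ largest values of $\ip{a,v}^2$ are at most $\Lambda/k$. Hence
\begin{equation}\label{eq:mom}
\sum_a|u(a)|\,|\ip{a,v}|^r\le\Lambda\|u\|_\infty+(\Lambda/k)^{r/2}\|u\|_1\qquad(r=2,3).
\end{equation}
Cauchy--Schwarz and the identity $\|\Sigma_u\|_F^2=\sum_{a,a'}u(a)u(a')\ip{a,a'}^2$ now give
\begin{equation}\label{eq:small}
\max\{\|\bar u\|^2,\|\Sigma_u\|_F^2\}\le\Lambda\|u\|_1\bigl(\|u\|_\infty+\|u\|_1/k\bigr).
\end{equation}

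We write $\tO(f)$ for $O(h^cf)$ with some constant $c$. A quantity is \emph{negligible}, written $\negl$, if it is $O(h^{-c})$ for every constant $c$. By Definition~\ref{def:rate}, both $k^{-c}$ and $e^{-ch}$ are negligible for each $c>0$. Implied constants may depend on the fixed parameters, but not on an atom or a time step.

A probability distribution $p$ on $\Omega$ (one for each $m$) is \emph{regular} if
\[
k\|p\|_\infty=\negl\qquad\text{and}\qquad k\|\Sigma_p-\Sigma\|_F^2=\negl .
\]
The uniform distribution has mean zero and is regular, since $k/|\Omega|=O(e^{-h})$. By \eqref{eq:mom} and~\eqref{eq:small}, for regular $p$ each of $\|\Sigma_p\|$, $\|\Sigma_p\|_F^2$ and $\|\bar p\|^2$ is $O(1/k)$.

\subsection{Moving the mean of a regular distribution}

The next lemma is the core of the argument.

\begin{lmm}\label{lem:tilt}
Let $p,q$ be regular, let $n=\Theta(k)$, and let $\beta=O(h)$ be real. Put
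\[
H=(1+5\delta)\frac{n\beta^2}{2m}+\delta h,
\]
and assume that $ke^H\|p\|_\infty$ is negligible. Draw $a_1,\dots,a_n$ independently from $q$, and let $X=n^{-1/2}\sum_t(a_t-\bar q)$. With high probability there is a regular distribution $p'$ with
\[
\|p'\|_\infty\le2e^H\|p\|_\infty,\qquad
\Bigl\|\overline{p'}-\bar p-\frac{\beta\sqrt n}{m}DX\Bigr\|=o(k^{-1/2}).
\]
All bounds, including those defining regularity, are uniform over the successful outcomes.
\end{lmm}

\begin{proof}
Put $v_t=\beta M(a_t-\bar q)$. These vectors are independent and centered, and $\|v_t\|=O(h)$. Their covariance $V$ satisfies $V\preceq\beta^2M\Sigma_qM$, so $\|V\|=\tO(1/k)$.

We define weights $w_t$ on $\Omega$, starting from $w_0=p$. Each atom is \emph{active} until it is \emph{frozen}, after which its weight never changes. At time $0$, freeze the atoms with $a^\top M\Sigma_qMa>(1+2\delta)/m$. At time $t\ge1$, update each active atom by
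\[
w_t(a)=w_{t-1}(a)\bigl(1+\ip{a,v_t}\bigr).
\]
Then freeze it if $|\ip{a,v_t}|>\delta$ (a \emph{jump}) or, failing that, if $w_t(a)>e^Hp(a)$ (an \emph{overflow}).

Write $w_t=u_t+f_t$ for the active and frozen parts. Then $0\le u_t\le e^Hp$, and only atoms that jumped can have negative weight. We have $\|w_t\|_\infty\le\omega$ for some deterministic $\omega=O(he^H\|p\|_\infty)=\negl/k$. Finally, $w_t$ is a martingale with increments $u_{t-1}(a)\ip{a,v_t}$.

\medskip\noindent\emph{Step 1: the frozen weight is negligible.}
By~\eqref{eq:lev} and~\eqref{eq:small},
\[
\frac\delta m\|f_0\|_1\le\sum_af_0(a)\,a^\top M(\Sigma_q-\Sigma)Ma
\le\kappa^{-2}\|\Sigma_q-\Sigma\|_F\|\Sigma_{f_0}\|_F=\frac{\negl}k .
\]
As $m/k=O(h)$, the weight $\|f_0\|_1$ is negligible.

By~\eqref{eq:count}, at most $\tO(1)$ atoms jump in each step. So the total absolute weight of all atoms that jump is always at most $\tO(k)\omega=\negl$.

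For overflows, fix an initially active atom $a$ with $p(a)>0$, and put $\xi_t=\ip{a,v_t}$. Then $\E\xi_t=0$, $\E\xi_t^2\le(1+2\delta)\beta^2/m$ and $|\xi_t|=O(h)$. We have $\beta\ip{Ma,\bar q}=\tO(k^{-1/2})=o(1)$, so $|\xi_t|>\delta$ forces $|\ip{\beta Ma,a_t}|>\delta/2$. By~\eqref{eq:count} this has probability at most $\tO(1)\|q\|_\infty=\negl/k$. It follows that $|\E[\xi_t;|\xi_t|\le\delta]|=\negl/k$. For $|\xi|\le\delta$, Taylor's theorem gives
\[
(1+\xi)^{1+\delta}\le1+(1+\delta)\xi+\frac{\delta(1+\delta)}{2(1-\delta)}\xi^2 .
\]
Since $(1+\delta)(1+2\delta)/(1-\delta)\le1+5\delta$ for $\delta\le1/7$, we obtain
\[
\E\bigl[(1+\xi_t)^{1+\delta};|\xi_t|\le\delta\bigr]\le
\Gamma:=\exp\Bigl(\delta(1+5\delta)\frac{\beta^2}{2m}+\frac{\negl}k\Bigr),\qquad\Gamma\ge1.
\]
Let $Y_t=\prod_{s\le t}(1+\xi_s)\mathbf 1\{|\xi_s|\le\delta\}$. Then $Y_t^{1+\delta}\Gamma^{-t}$ is a nonnegative supermartingale. If $a$ overflows at time $\tau$, then $w_\tau(a)=p(a)Y_\tau$ and $Y_\tau>e^H$. Optional stopping gives
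\[
\E[Y_\tau;\tau\le n]\le e^{-\delta H}\,\E[Y_\tau^{1+\delta};\tau\le n]
\le e^{-\delta H}\Gamma^n=O(e^{-\delta^2h}).
\]
Summing against $p(a)$ and adding the other two contributions, we get $\E\|f_t\|_1=\negl$ for all $t\le n$.

\medskip\noindent\emph{Step 2: the total weight stays near one.}
Let $\Delta_t=\sum_aw_t(a)-1$. The negative weight is always negligible, so $\|w_t\|_1\le2+|\Delta_t|$. Orthogonality of martingale increments and~\eqref{eq:small} give
\[
\E\Delta_t^2=\sum_{s<t}\E\,\bar u_s^\top V\bar u_s\le\tO(k^{-2})\sum_{s<t}(1+\E\Delta_s^2).
\]
By induction $\E\Delta_t^2=\tO(1/k)$, and hence $\E\|w_t\|_1^2=O(1)$. Moreover,
\[
\E\|f_t\|_1^2\le2\,\E\|f_t\|_1+\E\bigl[\|w_t\|_1|\Delta_t|\bigr]=\negl
\]
by Cauchy--Schwarz. Using~\eqref{eq:small} again,
\begin{equation}\label{eq:frozen}
\E\|\bar f_t\|^2+\E\|\Sigma_{f_t}\|_F^2=\negl/k .
\end{equation}

\medskip\noindent\emph{Step 3: the second moment matrix barely moves.}
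Condition on the first $t-1$ draws and write $u=u_{t-1}$. The conditional expectation of $\|\Sigma_{w_t}-\Sigma_{w_{t-1}}\|_F^2$ is
\begin{align*}
\sum_{a,a'}u(a)u(a')\ip{a,a'}^2\,a^\top Va'
&\le\|V\|\sum_{a,a'}u(a)u(a')\ip{a,a'}^3\\
&\le\|V\|\,\|u\|_1\bigl(\Lambda\omega+(\Lambda/k)^{3/2}\|u\|_1\bigr).
\end{align*}
The first inequality holds because $\ip{a,a'}^2\,a^\top(\|V\|I-V)a'$ is a positive semidefinite kernel, by the Schur product theorem. The second is~\eqref{eq:mom} with $r=3$. By Step 2, the last expression has expectation $\negl/k^2$.

Summing the $O(k)$ orthogonal increments gives $\E\|\Sigma_{w_t}-\Sigma_p\|_F^2=\negl/k$. With~\eqref{eq:frozen} and the regularity of $p$, this yields
\begin{equation}\label{eq:cov}
\E\|\Sigma_{u_t}-\Sigma\|_F^2=\negl/k\qquad(0\le t\le n).
\end{equation}

\medskip\noindent\emph{Step 4: the mean moves as prescribed.}
We have $\bar w_t-\bar w_{t-1}=\Sigma_{u_{t-1}}v_t$. Therefore
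\[
\bar w_n=\bar p+\frac{\beta\sqrt n}mDX+\sum_{t=1}^n(\Sigma_{u_{t-1}}-\Sigma)v_t .
\]
The last sum is a martingale. By~\eqref{eq:cov}, its expected squared norm is at most $n\|V\|\cdot\negl/k=\negl/k$. By~\eqref{eq:frozen}, replacing $\bar w_n$ with $\bar u_n$ adds an error of the same order.

The square root of a negligible quantity is negligible. So by Markov's inequality, the estimates at time $n$ hold with high probability, with larger negligible bounds. On that event $\|u_n\|_1=1\pm\negl$. Set $p'=u_n/\|u_n\|_1$. Both $\|\bar u_n\|$ and $\|\Sigma_{u_n}\|_F$ are $O(k^{-1/2})$ by~\eqref{eq:small}, so normalizing moves the mean and the second moment matrix by $\negl/\sqrt k$. Thus $p'$ has all the stated properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seq}}

Gram--Schmidt gives orthonormal vectors $e_1,\dots,e_J$ with
\begin{equation}\label{eq:gs}
z_j/d_j=e_j+\sum_{l<j}c_{jl}e_l,\qquad\sum_{l<j}c_{jl}^2=d_j^{-2}-1<2\nu_j .
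\end{equation}
Choose $\delta$ so small that
\[
\theta:=\max_j\Bigl[(1+5\delta)\sum_{l<j}\frac{c_{jl}^2}{2\nu_j}+J\delta\Bigr]<1 .
\]
Put $n_j=\lceil\nu_jm/h\rceil$. Then $n_j=\Theta(k)$, and $n_j\le k$ for large $m$.

Start with $p_1,\dots,p_J$ all uniform on $\Omega$. In stage $l=1,\dots,J$, draw $a_1,\dots,a_{n_l}$ independently from the current distribution $q=p_l$, and set
\[
X_l=n_l^{-1/2}\sum_t(a_t-\bar q),\qquad Z_l=n_l^{-1/2}\sum_ta_t .
\]
Using these same draws, replace each $p_j$ with $j>l$ by the distribution from Lemma~\ref{lem:tilt}, with $\beta=c_{jl}m/\sqrt{n_jn_l}=O(h)$. This adds $c_{jl}DX_l+o(1)$ to $\sqrt{n_j}\,\bar p_j$.

In this application $H\le(1+5\delta)c_{jl}^2h/(2\nu_j)+\delta h$. So the values of $H$ used for one $p_j$ sum to at most $\theta h$. At every application we therefore have $ke^H\|p_j\|_\infty=O(e^{-(1-\theta)h})$, which is negligible, as the lemma requires.

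We claim that, given the earlier stages, stage $l$ has an outcome in which all applications of the lemma succeed and (a)--(c) below hold. We fix such an outcome before moving to the next stage.

\begin{enumerate}
\item[(a)] \emph{$\|X_l\|^2=1+o(1)$, and $\ip{X_l,X_i}=o(1)$ for $i<l$.}
The diagonal terms of $\|X_l\|^2$ sum to $1+O(k^{-1/2})$. The other terms have a sum with mean zero and variance at most $2\|\Sigma_q-\bar q\bar q^\top\|_F^2=O(1/k)$. Also $\E\ip{X_l,X_i}^2\le\|\Sigma_q\|\|X_i\|^2=O(1/k)$. So (a) holds with high probability.

\item[(b)] \emph{Discarding each draw whose column was drawn before, in this or an earlier stage, changes $Z_l$ by $o(1)$.}
Let $r_i$ count the draws of column $i$ in this stage. The discarded part is $n_l^{-1/2}Ay$, where $y$ is $k$-sparse and
\[
y_i^2\le r_i(r_i-1)+r_i\mathbf 1\{i\text{ was drawn in an earlier stage}\}.
\]
Hence $\E\|y\|^2=O(k^2\|q\|_\infty)=o(k)$. Since $\|Ay\|^2\le\Lambda_0\|y\|^2$, (b) holds with high probability.

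\item[(c)] \emph{$\|(I-D)X_l\|^2\le\kappa$.}
By~\eqref{eq:lev}, the expectation of the left side is at most
\[
\tr\bigl((I-D)^2\Sigma_q\bigr)\le\kappa/4+\sqrt m\,\|\Sigma_q-\Sigma\|_F=\kappa/4+o(1).
\]
So (c) holds with probability at least $3/4-o(1)$.
\end{enumerate}
This proves the claim. After the last stage,
\[
Z_j=X_j+\sqrt{n_j}\,\bar p_j=X_j+\sum_{l<j}c_{jl}DX_l+o(1).
\]
By (c), replacing $D$ with $I$ changes the right side by at most $\sqrt\kappa\sum_l|c_{jl}|$. By (a) and~\eqref{eq:gs}, the Gram matrices of $(d_jZ_j)_j$ and $(z_j)_j$ then differ entrywise by $O(\sqrt\kappa)+o(1)$. The constant in $O(\sqrt\kappa)$ depends only on the $z_j$. By (b), $d_jZ_j=Ax_j+o(1)$ for disjoint vectors $x_j$ with $\|x_j\|_0\le n_j$. Choosing $\kappa$ small enough in terms of $\eta$ and the $z_j$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Let $\mathbf 1\in\R^T$ be the all-ones vector, and put
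\[
Q=I+(C-I)\otimes\frac{\mathbf 1\mathbf 1^\top}T .
\]
This matrix has unit diagonal. Its eigenvalues are those of $C$ together with ones. So it is the Gram matrix of linearly independent unit vectors $z_{i,t}$, and the normalized sums have Gram matrix $C$. Say that $z_{i,t}$ has \emph{type} $i$. By the same eigenvalue calculation, the vectors with type in $U$ have Gram determinant $\det C_U$.

The off-diagonal part of a row of $Q$ has squared norm at most $L/T$. Every principal submatrix of $Q$ has least eigenvalue at least $\lambda_{\min}(C)$. Hence in every ordering
\[
1-d_{i,t}^2\le\frac{L}{T\lambda_{\min}(C)} .
\]
So the \emph{cost} $\ln(1/d_{i,t})$ always lies in $[0,\zeta]$ for some $\zeta=O(1/T)$, and it differs from $(d_{i,t}^{-2}-1)/2$ by $O(1/T^2)$. Let $r_i$ be the total cost of type $i$. It suffices to find an ordering with $r_i/\rho_i\le1+O(1/T)$ for all $i$.

Choose an ordering that minimizes $\Psi=\sum_ir_i^2/\rho_i$, and put $\zeta'=\zeta/\min_i\rho_i$. Suppose that a vector of type $i$ immediately precedes one of type $j\ne i$, and swap them. The sum of their costs is unchanged, since the Gram determinant of the initial segment ending with this pair is unchanged. The vector of type $i$ gains a predecessor. So $r_i$ rises by some $s\in[0,\zeta]$ and $r_j$ falls by $s$. The change in $\Psi$ is at most
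\[
2s\Bigl(\frac{r_i}{\rho_i}-\frac{r_j}{\rho_j}+\zeta'\Bigr).
\]
By minimality, $s=0$ whenever $r_j/\rho_j-r_i/\rho_i>\zeta'$.

Sort the ratios $r_i/\rho_i$ in decreasing order. Let $U$ be the set of types before the first gap larger than $\zeta'$, or $U=[L]$ if there is no such gap. Move all vectors with type in $U$ to the front by adjacent swaps with vectors of the other types. Each swap has $s=0$, so it preserves all the $r_i$ and minimality. In the resulting ordering the costs of $U$ telescope, and
\[
\sum_{i\in U}r_i=-\tfrac12\ln\det C_U\le\sum_{i\in U}\rho_i .
\]
Some ratio in $U$ is therefore at most $1$. The largest ratio is at most $1+L\zeta'=1+O(1/T)$. \qed

\subsection{Proof of Theorem~\ref{thm:gram}}

(i) We may assume $\eta<1$. Put $C'=(1-\eta/2)C+(\eta/2)I$. By concavity of $\ln\det$, this matrix satisfies~\eqref{eq:region} with rates $(1-\eta/2)\rho_i$. Apply Lemma~\ref{lem:split} to $C'$ and these rates, and set
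\[
\nu_{i,t}=(d_{i,t}^{-2}-1)/2+T^{-2}.
\]
Fix $T$ so large that $\sum_t\nu_{i,t}<\rho_i$ for every $i$. Note that $\rho_i\le\rho$.

Proposition~\ref{prop:seq}, applied with accuracy $\eta/(2T)$, gives disjoint vectors $x_{i,t}$. Let $x_i=T^{-1/2}\sum_tx_{i,t}$. For large $m$,
\[
\|x_i\|_0\le\sum_t\lceil\nu_{i,t}m/h\rceil\le k_i .
\]
The Gram matrix of the $Ax_i$ is entrywise within $\eta/2$ of $C'$, and hence within $\eta$ of $C$.

(ii) Obtain $A$ by normalizing the columns of a matrix $G$ with independent $\mathcal N(0,1/m)$ entries. Rescaling columns does not affect the statement, so we work with $G$.

For each support of size $k_i$, take a $(1/h)$-net of the unit vectors on that support, with at most $(3h)^{k_i}$ points. The number of pairs of a support and a net point is at most
\[
(eN/k_i)^{k_i}(3h)^{k_i}=e^{(\rho_i+o(1))m}.
\]
Do the same for supports of size $k$.

For a fixed unit vector $x$, the chi-square tail of $\|Gx\|^2$ above $\lambda>1$, or below $\lambda<1$, is at most $e^{-m(\lambda-1-\ln\lambda)/2}$. Choose one constant $\lambda$ on each side with $\lambda-1-\ln\lambda>2\rho$, and take a union bound over the nets. The mesh tends to zero, so the bounds extend to all $k$-sparse vectors. Thus there are $c_1,c_2>0$, depending only on $\rho$, such that with high probability
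\begin{equation}\label{eq:twosided}
c_1\|x\|\le\|Gx\|\le c_2\|x\|\qquad\text{for all $k$-sparse }x .
\end{equation}

Now fix $U$ with $|U|=\ell$, and net points $x_i$, $i\in U$, on disjoint supports. The directions of the $Gx_i$ are independent and uniform. Their Gram determinant $W$ is a product of independent $\mathrm{Beta}(\frac{m-j}2,\frac j2)$ variables, $1\le j<\ell$. Hence
\[
\E\,W^{-(m-\ell)/2}=\prod_{j=1}^{\ell-1}
\frac{\Gamma(\frac{\ell-j}2)\,\Gamma(\frac m2)}{\Gamma(\frac{m-j}2)\,\Gamma(\frac\ell2)}=m^{O(1)} .
\]
By Markov's inequality, $-\frac12\ln W\ge s$ has probability at most $m^{O(1)}e^{-s(m-\ell)}$. Take $s=\sum_{i\in U}\rho_i+\eta/2$. A union bound shows that, with high probability, $W>e^{-2s}$ for all $U$ and all such net points.

Finally, consider arbitrary disjoint unit vectors $x_i$ with $\|x_i\|_0\le k_i$. Enlarge their supports to disjoint sets of sizes $k_i$, which is possible since $N/k\to\infty$. Replace each $x_i$ with a nearest net point on its enlarged support. By~\eqref{eq:twosided}, the vector $Gx_i$ is nonzero and its direction moves by $O(1/h)$. So the original Gram determinant is at least $e^{-2s}-o(1)$, which exceeds $e^{-2s-\eta}$ for large $m$. This is the claimed bound. \qed

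\end{document}
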